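\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Global minimum inter-event times for the error-library threshold with monomial libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, De Persis, Bisoffi and Tesi \cite{source} recently proposed to update a data-based nonlinear controller when the error on a library of functions reaches a fraction $\sigma$ of the norm of the library. They bounded the inter-event times on compact invariant sets. We ask when such a bound holds globally, for libraries of monomials and gains that stabilize the linearization. Suppose that the gain does not cancel the dominant terms of the plant and that $\sigma$ is small. Then, for large $R$, the shortest inter-event time over the states with library norm at most $R$ has exact order $\sigma R^{-\rho}$, where $\rho\ge0$ is read from noise-free data and from the Newton polytope of the library. Under the same conditions, a global minimum inter-event time exists if and only if the sample-and-hold dynamics is exactly linear in the monomials of that polytope, and its existence alone implies global asymptotic stability. Adding unused monomials can create or destroy these properties. It can bring $\rho$ to zero if and only if no nonlinear term lies on a cycle of the dependency graph.
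\end{abstract}

\end{frontmatter}

\section{Introduction}

An event-triggered controller can be implemented only if its transmissions are separated by a positive time. For linear systems, the relative threshold of \cite{tabuada} gives a separation that does not depend on the initial state. For nonlinear systems, the separation is usually certified on compact sets; see \cite{borgers} for these global and semi-global notions.

Data-driven control adds a new ingredient to this problem. The dynamics is written in terms of a known library $\zeta$, which may contain more functions than the plant needs \cite{cancellation}. Extending the linear results of \cite{linear}, the authors of \cite{source} compare the sampling error $e$ of the library with either $\sigma|x|$ (\emph{error-state threshold}) or $\sigma|\zeta(x)|$ (\emph{error-library threshold}). In both cases, their bound on the inter-event times involves the maximum of $\|\partial\zeta/\partial x\|$ over an invariant set. It is global for their pendulum example, but it tends to zero on large sets as soon as $\zeta$ contains a nonlinear monomial. We ask whether the inter-event times really tend to zero, at what rate, and what can be said about a loop for which they do not.

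The closest earlier result is due to Anta and Tabuada \cite{anta}. For a threshold on the error in the state, they obtain an exact scaling law for homogeneous systems and lower bounds for polynomial ones. We borrow their scaling idea and combine it with the classical truncation of a polynomial to a face of a Newton polytope \cite{bruno}. Sufficient conditions for global stability with a fixed sampling period are given in \cite{karafyllis,peet}; they do not concern the times produced by a threshold.

Our answer is related to exact linear liftings. A threshold on a lifted state is used in discrete time in \cite{manaa}, where an exact or approximate linear lifting is the starting point of the design. The existence of exact liftings is studied in \cite{belabbas}, which gives a sufficient condition on the cycles of a graph, and in \cite{shang} for discrete-time control systems. The facet inequalities that appear below are also familiar from the automorphism groups of toric varieties \cite{demazure,bruns}. To our knowledge, none of these structures was known to be forced by a bound on the inter-event times.

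\textbf{Considered framework.}
We keep the plant, the noise-free data and the triggering rules of \cite{source}, and take a library of monomials. The gain is only required to stabilize the linearization at the origin. Several results also require it to be \emph{non-cancelling}, which means that some dominant term survives in the closed loop. Every gain has this property after multiplication by any nonzero scalar, with at most one exception.

\textbf{Contribution.}
We define a number $\rho\ge0$ from the data and the Newton polytope of the library, and prove the following.
\begin{itemize}
\item For non-cancelling gains and small $\sigma$, $\rho$ is the exact exponent at which the inter-event times of the error-library threshold vanish (Theorem~\ref{thm:exponent}).
\item For such gains and thresholds, a global minimum inter-event time is equivalent to an exact linear lifting of the sample-and-hold dynamics (Theorem~\ref{thm:rigidity}). It turns local stability into global stability (Theorem~\ref{thm:stability} and Corollary~\ref{cor:main}).
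\item Suppose that the polytope is a simplex, as for the library of all monomials up to a given degree. Then no gain, cancelling or not, combines $\rho>0$ with a global minimum inter-event time for every $\sigma$ and global exponential convergence in the sense of Definition~\ref{def:global} (Theorem~\ref{thm:simplex}).
\item For small $\sigma$, the error-state threshold has no global minimum inter-event time unless the library is linear (Proposition~\ref{prop:state}).
\end{itemize}
We also determine when $\rho=0$ can be obtained by adding monomials to the library (Proposition~\ref{prop:graph}).

\textbf{Structure.}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:exponent} computes the exponent. Section~\ref{sec:global} treats global minimum inter-event times and shows the limits of the results. Examples follow in Section~\ref{sec:examples}.

\textbf{Notation.}
$\N_0$ is the set of non-negative integers and $\epsilon_1,\dots,\epsilon_n$ is the standard basis of $\R^n$. For $\beta\in\N_0^n$, $x^\beta:=x_1^{\beta_1}\cdots x_n^{\beta_n}$. The Euclidean norm is $|\cdot|$ and the induced norm is $\|\cdot\|$. For a vector field $Y$, $\Lie_Yp:=\frac{\partial p}{\partial x}Y$. We set $0^0:=1$. The letter $c$ denotes positive constants that do not depend on the state and may change from line to line.

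\section{Problem formulation}\label{sec:problem}

\subsection{System and objective}

Consider the plant and the controller
\begin{equation}\label{eq:loop}
\dot x=A\zeta(x)+Bu,\qquad u(t)=K\zeta(x(t_k)),\quad t\in[t_k,t_{k+1}),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $t_0=0$, and $\zeta(x)\in\R^s$ having $x$ as its first $n$ entries. We write
\[
f:=A\zeta,\qquad g:=BK\zeta,\qquad F:=f+g .
\]
Let $\phi(\cdot,z)$ be the solution that follows a transmission at the state $z$, and $e(\cdot,z)$ the associated error:
\[
\dot\phi=f(\phi)+g(z),\quad \phi(0,z)=z,\quad e:=\zeta(z)-\zeta(\phi).
\]
For $\sigma\in(0,1)$, the error-library threshold sets $t_{k+1}=t_k+\tau_\sigma(x(t_k))$, where
\begin{equation}\label{eq:tau}
\tau_\sigma(z):=\inf\{t>0:\ |e(t,z)|=\sigma|\zeta(\phi(t,z))|\}
\end{equation}
for $z\neq0$, $\inf\emptyset:=\infty$ and $\tau_\sigma(0):=\infty$. Up to and including the time $\tau_\sigma(z)$, the triangle inequality gives
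\begin{equation}\label{eq:cell}
\frac{|\zeta(z)|}{1+\sigma}\le|\zeta(\phi(t,z))|\le\frac{|\zeta(z)|}{1-\sigma},
\end{equation}
so the solution cannot escape before an event. The error-state threshold is obtained by putting $|\phi|$ in place of $|\zeta(\phi)|$ in \eqref{eq:tau}. Both inter-event times are nondecreasing in $\sigma$. Unless stated otherwise, we refer to the error-library threshold.

\begin{definition}\label{def:global}
The loop has a \emph{global minimum inter-event time} (global MIET) for $\sigma$ if $\inf_{z\in\R^n}\tau_\sigma(z)>0$. The threshold $\sigma$ is \emph{globally exponentially stabilizing} if there are $c,\gamma>0$ such that
\begin{equation}\label{eq:ges}
|\zeta(x(t))|\le c\exp(-\gamma t)\,|\zeta(x(0))|\qquad\forall t\ge0
\end{equation}
for each solution of \eqref{eq:loop} whose sampling times do not accumulate and satisfy $t_{k+1}-t_k\le\tau_\sigma(x(t_k))$.
\end{definition}

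The second notion allows early transmissions, as do the Lyapunov arguments of \cite{source}. Together with a global MIET, it implies global asymptotic stability of the event-triggered loop. Our objective is to decide when a global MIET exists and, more precisely, to find the order of
\[
\underline\tau_\sigma(R):=\inf\{\tau_\sigma(z):\ |\zeta(z)|\le R\}\qquad\text{as } R\to\infty .
\]

\subsection{Scenario of interest}

\begin{assumption}\label{ass:monomial}
$\zeta(x)=(x^{\alpha_1},\dots,x^{\alpha_s})$, where the $\alpha_j\in\N_0^n\setminus\{0\}$ are distinct and $\alpha_i=\epsilon_i$ for $i\le n$.
\end{assumption}

We call $N$ the largest degree in the library. The matrices $A$ and $B$ are unknown. As in \cite{source}, samples of $u$, $\zeta(x)$ and $\dot x$ form the columns of matrices $U_0$, $Z_0$ and $X_1$, so that $X_1=AZ_0+BU_0$.

\begin{assumption}\label{ass:rank}
$\smat{U_0\\Z_0}$ has full row rank.
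\end{assumption}

There are then $G$ and $L$ with $\smat{K\\I}=\smat{U_0\\Z_0}G$ and $\smat{K\\0}=\smat{U_0\\Z_0}L$, and we have $A+BK=X_1G$ and $BK=X_1L$. Assumption~\ref{ass:rank} serves only to make these two matrices available.

\begin{assumption}\label{ass:hurwitz}
$\frac{\partial F}{\partial x}(0)$, which consists of the first $n$ columns of $X_1G$, is Hurwitz.
\end{assumption}

Both controller designs of \cite{source} enforce Assumption~\ref{ass:hurwitz}. A first integral of $F$ is then constant near the origin. Hence, for every polynomial $p$,
\begin{equation}\label{eq:nointegral}
p(0)=0\ \text{ and }\ \Lie_Fp=0\quad\Longrightarrow\quad p=0 .
\end{equation}

\section{Learning the decay exponent from data}\label{sec:exponent}

\subsection{Newton polytope of the library}

Let $\cP:=\operatorname{conv}\{0,\alpha_1,\dots,\alpha_s\}$. Near the origin, $\cP$ coincides with the non-negative orthant. Each facet that does not contain the origin, which we call an \emph{outer facet}, lies in a hyperplane $w^\top\beta=1$. Let $\cW$ be the finite set of these vectors $w$, whose entries need not be positive. Then
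\[
\cP=\{\beta\ge0:\ \nu(\beta)\le1\},\qquad \nu(\beta):=\max_{w\in\cW}w^\top\beta .
\]
Since $\cP$ is bounded, $\nu(\beta)>0$ for all nonzero $\beta\ge0$. We abbreviate $[x]:=\max\{1,|\zeta(x)|\}$.

\begin{lem}\label{lem:bound}
Let Assumption~\ref{ass:monomial} hold and $\beta\in\N_0^n\setminus\{0\}$. There are $\mu_j\ge0$ with $\sum_j\mu_j=\nu(\beta)$ such that, for all $x$,
\begin{equation}\label{eq:product}
|x^\beta|=\prod_{j=1}^s|\zeta_j(x)|^{\mu_j}\le|\zeta(x)|^{\nu(\beta)} .
\end{equation}
Moreover, if $\delta\ge0$ and $\nu(\beta)\le1+\delta$, then $|x^\beta|\le|\zeta(x)|\,[x]^\delta$.
\end{lem}

\begin{proof}
The point $\beta/\nu(\beta)$ lies on an outer facet, whose vertices are among the $\alpha_j$. Thus $\beta=\sum_j\mu_j\alpha_j$ with $\mu_j$ as stated, which gives \eqref{eq:product}. The last claim follows from \eqref{eq:product} if $|\zeta(x)|\ge1$, and from $|x^\beta|\le|x|\le|\zeta(x)|$ otherwise.
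\end{proof}

For a polynomial $p$, let $\deg_wp$ be the maximum of $w^\top\beta$ over the monomials $x^\beta$ of $p$, with $\deg_w0:=-\infty$. For a polynomial vector field $Y$, set
\[
d_w(Y):=\max_i\,(\deg_wY_i-w_i),\qquad d(Y):=\max_{w\in\cW}d_w(Y).
\]
Let $Y^w$ be obtained by keeping in each $Y_i$ the terms of $w$-degree $w_i+d_w(Y)$. Let $\zeta^w$ be obtained from $\zeta$ by setting to zero the entries with $w^\top\alpha_j<1$. The next lemma says that a monomial library detects the dominant part of every vector field.

\begin{lem}\label{lem:detect}
Let Assumption~\ref{ass:monomial} hold, $w\in\cW$, and $Y\ne0$ be a polynomial vector field. Then $\Lie_{Y^w}\zeta^w(y)\neq0$ for some $y\in(0,\infty)^n$, and $\max_j\deg_w\Lie_Y\zeta_j=1+d_w(Y)$.
\end{lem}

\begin{proof}
Choose $y\in(0,\infty)^n$ with $Y^w(y)\neq0$. The nonzero rows of $\frac{\partial\zeta^w}{\partial x}(y)$ are $y^{\alpha_j}\alpha_j^\top\operatorname{diag}(y)^{-1}$, for the $\alpha_j$ on the facet of $w$. These $\alpha_j$ span $\R^n$, because their affine hull is a hyperplane that misses the origin. So the Jacobian is injective, which proves the first claim. The terms of $\Lie_Y\zeta$ have $w$-degree at most $1+d_w(Y)$, and those of exactly this degree form $\Lie_{Y^w}\zeta^w$. The second claim follows.
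\end{proof}

The exponent that governs the inter-event times is
\begin{equation}\label{eq:rho}
\rho:=\max\{d(f),d(g)\}=\max\{d(F),d(g)\}.
\end{equation}
In terms of data, $\rho$ is the maximum of $w^\top\alpha_j-w_i$ over $w\in\cW$ and over the pairs $(i,j)$ with $(X_1G)_{ij}\ne0$ or $(X_1L)_{ij}\neq0$. Under Assumption~\ref{ass:hurwitz}, the trace of $\frac{\partial F}{\partial x}(0)$ is nonzero, so some $F_i$ contains the monomial $x_i$ and $\rho\ge d(F)\ge0$.

\begin{definition}
The gain $K$ is \emph{non-cancelling} if $d(F)=\rho$.
\end{definition}

Replacing $K$ by $\theta K$, $\theta\neq0$, does not change $\rho$. If the pair $(i,j)$ attains $\rho$, then $A_{ij}+\theta(BK)_{ij}$ vanishes for at most one $\theta$. Hence $\theta K$ is non-cancelling for all $\theta\ne0$ except at most one.

\subsection{Exact order of the inter-event times}

Let $a:=\max_i\sum_j(|A_{ij}|+|(BK)_{ij}|)$, which is known from data since $A=X_1(G-L)$.

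\begin{theorem}\label{thm:exponent}
Let Assumptions~\ref{ass:monomial}--\ref{ass:hurwitz} hold.
\begin{itemize}
\item[(a)] For all $\sigma\in(0,1)$ and $z\in\R^n$,
\[
\tau_\sigma(z)\ge\frac{1}{aN(1+\sqrt s)}\,\frac{\sigma}{1+\sigma}\,[z]^{-\rho}.
\]
\item[(b)] If $K$ is non-cancelling, there are $\sigma_0\in(0,1)$ and $C,R_0>0$ such that $\underline\tau_\sigma(R)\le C\sigma R^{-\rho}$ for all $\sigma\in(0,\sigma_0]$ and $R\ge R_0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Item (a).} We use Cauchy's method of majorants. On polynomials $p(x,z)$ define
\[
Dp:=\frac{\partial p}{\partial x}\,(f(x)+g(z)),
\]
so that the $l$-th derivative of $t\mapsto\zeta_j(\phi(t,z))$ at $t=0$ is $(D^l\zeta_j)(z,z)$. Call $\beta+\beta'$ the exponent of $x^\beta z^{\beta'}$.

The operator $D$ maps a monomial with exponent $\bar\beta$ to a combination of monomials with nonzero exponents $\bar\beta-\epsilon_i+\alpha_j$, where $A_{ij}\neq0$ or $(BK)_{ij}\neq0$. In doing so, it raises $\nu$ by at most $\rho$ and the degree by at most $N-1$. The absolute values of the new coefficients sum to at most $a$ times the old degree.

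By induction, $D^l\zeta_j$ has degree at most $(l+1)N$, its exponents are nonzero with $\nu\le1+l\rho$, and the absolute values of its coefficients sum to at most $(aN)^l\,l!$. Lemma~\ref{lem:bound} yields
\begin{equation}\label{eq:cauchy}
|(D^l\zeta_j)(z,z)|\le l!\,\big(aN[z]^\rho\big)^l\,|\zeta(z)|.
\end{equation}

Let $z\ne0$ and $\eta:=aN[z]^\rho\tau_\sigma(z)$. There is nothing to prove if $\eta\ge1$. If $\eta<1$, the real analytic function $e(\cdot,z)$ equals its Taylor series on $[0,\tau_\sigma(z)]$, where the series converges by \eqref{eq:cauchy}. From \eqref{eq:cell} and \eqref{eq:cauchy},
\[
\frac{\sigma}{1+\sigma}|\zeta(z)|\le|e(\tau_\sigma(z),z)|\le\sqrt s\,\frac{\eta}{1-\eta}\,|\zeta(z)| .
\]
Hence $(1+\sqrt s)\eta\ge\sigma/(1+\sigma)$, as claimed.

\emph{Item (b).} Choose $w\in\cW$ with $d_w(F)=\rho$, and let $y$ be given by Lemma~\ref{lem:detect} for $Y=F$. For $\lambda\ge1$, let $\Delta_\lambda:=\operatorname{diag}(\lambda^{w_1},\dots,\lambda^{w_n})$ and
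\[
\zeta_\lambda(x):=\lambda^{-1}\zeta(\Delta_\lambda x),\qquad f_\lambda(x):=\lambda^{-\rho}\Delta_\lambda^{-1}f(\Delta_\lambda x).
\]
Define $g_\lambda$ and $F_\lambda$ in the same way as $f_\lambda$. All these polynomials have coefficients that are bounded in $\lambda\geq1$, by \eqref{eq:rho}. Moreover, $\zeta_\lambda\to\zeta^w$ and $F_\lambda\to F^w$ coefficientwise as $\lambda\to\infty$.

The function $y_\lambda(r):=\Delta_\lambda^{-1}\phi(\lambda^{-\rho}r,\Delta_\lambda y)$ solves
\[
y_\lambda'=f_\lambda(y_\lambda)+g_\lambda(y),\qquad y_\lambda(0)=y .
\]
Thus there are $r_0,c_0>0$, independent of $\lambda$, such that $\psi_\lambda:=\zeta_\lambda(y_\lambda)$ is defined on $[0,r_0]$ and satisfies $|\psi_\lambda|\le c_0$ and $|\psi_\lambda''|\le c_0$ there. Since $\psi_\lambda'(0)\to\Lie_{F^w}\zeta^w(y)\neq0$, there are $b>0$ and $\lambda_0\ge1$ with $|\psi_\lambda'(0)|\ge b$ for $\lambda\ge\lambda_0$. For these $\lambda$, Taylor's formula gives
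\[
|\psi_\lambda(r)-\psi_\lambda(0)|\ge br/2,\qquad 0\le r\le r_1:=\min\{r_0,b/c_0\}.
\]
Let $\sigma\le\sigma_0:=\min\{1/2,\,br_1/(2c_0)\}$ and $r:=2c_0\sigma/b$. Then $|\psi_\lambda(r)-\psi_\lambda(0)|\ge\sigma|\psi_\lambda(r)|$, and therefore
\[
\tau_\sigma(\Delta_\lambda y)\le(2c_0/b)\,\sigma\lambda^{-\rho}.
\]
As $|\zeta(\Delta_\lambda y)|\le c_0\lambda$, it remains to take $\lambda=R/c_0$ and $R_0=c_0\lambda_0$.
\end{proof}

For comparison, let $\underline w$ be the smallest entry of any vector in $\cW$. By \eqref{eq:product}, $\|\partial\zeta/\partial x\|\le cR^{1-\underline w}$ on $\{|\zeta|\le R\}$ for $R\ge1$. If $A+BK$ has no zero entry, then $\rho=d(F)=1-\underline w$, so the expression in \cite[Theorem~2]{source}, evaluated on these sets, has the correct order. For structured loops, Theorem~\ref{thm:exponent} can give a smaller exponent, down to $\rho=0$.

\section{Global minimum inter-event times}\label{sec:global}

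\subsection{Error-state threshold}

For this threshold the answer is negative, whether or not the gain is non-cancelling.

\begin{proposition}\label{prop:state}
Let Assumptions~\ref{ass:monomial}--\ref{ass:hurwitz} hold and $N\ge2$. For all sufficiently small $\sigma$, the error-state threshold has no global MIET.
\end{proposition}

\begin{proof}
Suppose the contrary. By monotonicity, for each $\sigma\in(0,1/2]$ there is a global lower bound $h_\sigma\in(0,\sigma]$ on the inter-event times. On $[0,h_\sigma]$ we have $|\phi-z|\le|e|\le\sigma|\phi|$, hence $|e|\le2\sigma|z|$. Since $\dot\phi=F(z)-Ae$,
\[
\phi(h_\sigma,z)=z+h_\sigma(F(z)+r),\qquad|r|\le2\sigma\|A\||z|.
\]
It follows that $|F(z)|\le c|z|$ on $\R^n$, so the polynomial $F$ is linear.

Let $p$ be an entry of $\zeta$ of degree $N$, and $z=\lambda y$ with $|y|=1$. We have $|p(\phi(h_\sigma,z))-p(z)|\le2\sigma\lambda$. Divide by $\lambda^N$ and let $\lambda\to\infty$ along a subsequence for which $r/\lambda$ converges. This gives
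\[
p\big(y+h_\sigma(F(y)+r_\sigma)\big)-p(y)=0,\qquad|r_\sigma|\le2\sigma\|A\|.
\]
Dividing by $h_\sigma$ and letting $\sigma\to0$, we get $\Lie_Fp(y)=0$. By homogeneity $\Lie_Fp=0$, which contradicts \eqref{eq:nointegral}.
\end{proof}

\subsection{Error-library threshold}

Let $\xi(x)\in\R^q$ list all monomials $x^\beta$ with $\beta\in\cP\cap\N_0^n$, $\beta\ne0$, and let $\cV$ be their span. By Lemma~\ref{lem:bound},
\begin{equation}\label{eq:xi}
|\zeta(x)|\le|\xi(x)|\le\sqrt q\,|\zeta(x)|.
\end{equation}

\begin{theorem}\label{thm:rigidity}
Let Assumptions~\ref{ass:monomial}--\ref{ass:hurwitz} hold. The following are equivalent.
\begin{itemize}
\item[(i)] $\rho=0$.
\item[(ii)] For every $\theta$ in some neighbourhood of $1$ and every $\sigma\in(0,1)$, the loop with gain $\theta K$ has a global MIET.
\item[(iii)] $\phi(t,z)$ exists for all $t\ge0$ and $z\in\R^n$, and there are matrices $M(t)$ such that
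\begin{equation}\label{eq:lift}
\xi(\phi(t,z))=M(t)\,\xi(z).
\end{equation}
\end{itemize}
If $K$ is non-cancelling and $\sigma_0$ is as in Theorem~\ref{thm:exponent}, they are also equivalent to the existence of a global MIET, with gain $K$, for a single $\sigma\in(0,\sigma_0]$.
\end{theorem}

\begin{proof}
The last statement and (i)$\Rightarrow$(ii) follow from Theorem~\ref{thm:exponent}, since Assumption~\ref{ass:hurwitz} persists for $\theta$ near $1$. For (ii)$\Rightarrow$(i), apply Theorem~\ref{thm:exponent}(b) to a non-cancelling gain $\theta K$ with $\theta$ near $1$.

\emph{(i)$\Rightarrow$(iii).} Let $\Xi(x,z)$ list the finitely many monomials $x^\beta z^{\beta'}$ with $0\neq\beta+\beta'\in\cP$. When $\rho=0$, the operator $D$ does not raise $\nu$, so $D\Xi=\Lambda\Xi$ for a constant matrix $\Lambda$. Hence
\[
\Xi(\phi(t,z),z)=\exp(\Lambda t)\,\Xi(z,z),
\]
which also excludes finite escape. There are constant matrices $E$ and $J$ with $\xi(x)=E\,\Xi(x,z)$ and $\Xi(z,z)=J\xi(z)$. So \eqref{eq:lift} holds with $M(t)=E\exp(\Lambda t)J$.

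\emph{(iii)$\Rightarrow$(i).} The entries of $\xi$ are linearly independent, so there are $q$ points at which the values of $\xi$ form a basis of $\R^q$. Evaluating \eqref{eq:lift} at these points shows that $M$ is smooth. For $p\in\cV$, the first two derivatives of $p(\phi(t,\cdot))$ at $t=0$ therefore belong to $\cV$. They are
\[
\Lie_Fp\qquad\text{and}\qquad\Lie_F^2p-\Lie_Yp,\qquad\text{where } Y_i:=\Lie_Fg_i .
\]
Thus both $\Lie_F$ and $\Lie_Y$ preserve $\cV$, and Lemma~\ref{lem:detect} gives $d(F)\le0$ and $d(Y)\le0$.

Fix $w\in\cW$ and $i$, and let $\mathcal U:=\{p\in\cV:\deg_wp\le w_i\}$. The map $\Lie_F$ preserves $\mathcal U$ because $d(F)\le0$, and it is injective on $\cV$ by \eqref{eq:nointegral}. Hence $\Lie_F\,\mathcal U=\mathcal U$. Now $g_i\in\cV$ and $\Lie_Fg_i=Y_i\in\mathcal U$, so injectivity gives $g_i\in\mathcal U$. We conclude that $d(g)\le0$ and $\rho=0$.
\end{proof}

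Assumption~\ref{ass:hurwitz} is purely local. The lifting \eqref{eq:lift} gives it global consequences.

\begin{theorem}\label{thm:stability}
Let Assumptions~\ref{ass:monomial}--\ref{ass:hurwitz} hold and $\rho=0$. There is $\sigma^\star\in(0,1)$ such that every $\sigma\in(0,\sigma^\star]$ is globally exponentially stabilizing.
\end{theorem}

\begin{proof}
Let $M$ be as in \eqref{eq:lift}. Then $M(0)=I$, and $H:=\dot M(0)$ satisfies $\Lie_F\xi=H\xi$.

\emph{The matrix $H$ is Hurwitz.} Let $F^{\rm lin}$ be the linear part of $F$, and $\cV_l$ the span of the entries of $\xi$ of degree $l$. For $p\in\cV_l$, $\Lie_Fp$ is the sum of $\Lie_{F^{\rm lin}}p$ and terms of higher degree. Since $\cV$ is spanned by monomials, $\Lie_{F^{\rm lin}}p\in\cV_l$. If we order $\xi$ by degree, $H$ is therefore block triangular, and its diagonal blocks represent $\Lie_{F^{\rm lin}}$ on the spaces $\cV_l$. These blocks are Hurwitz, because every $p\in\cV_l$ tends to zero along every solution of $\dot x=F^{\rm lin}(x)$.

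\emph{Short holds are stabilizing.} Take $S\succ0$ with $H^\top S+SH\prec0$. As $M(t)=I+tH+O(t^2)$, there are $h,\gamma>0$ with
\begin{equation}\label{eq:contract}
M(t)^\top SM(t)\preceq\exp(-2\gamma t)\,S\qquad\forall t\in[0,h].
\end{equation}
By \eqref{eq:xi}, \eqref{eq:lift} and \eqref{eq:contract}, the estimate \eqref{eq:ges} holds whenever each hold that starts at a nonzero state lasts at most $h$.

\emph{Small thresholds give short holds.} It remains to show that, for small $\sigma$, $\tau_\sigma(z)\le h$ for all $z\ne0$. Otherwise there are $\sigma_l\to0$ and $z_l\ne0$ with $\tau_{\sigma_l}(z_l)>h$. Let $r_l:=|\xi(z_l)|$. Along a subsequence, $\xi(z_l)/r_l\to v$ with $|v|=1$, and $r_l\to r\in[0,\infty]$. Set
\[
v(t):=M(t)v=\lim_{l\to\infty}\xi(\phi(t,z_l))/r_l,\qquad t\in[0,h],
\]
and index the entries of $v(t)$ by the exponents.

By \eqref{eq:cell}, $|e(t,z_l)|\le\sigma_lr_l/(1-\sigma_l)$, so each $v_{\alpha_j}(t)$ is constant. Any other exponent $\beta$ has degree at least two. If $r=0$, then $v_\beta(t)=0$, since $|\phi(t,z_l)|\le r_l/(1-\sigma_l)$. If $r>0$, then \eqref{eq:product} gives
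\[
|v_\beta(t)|=\Big(\lim_{l\to\infty}r_l^{\nu(\beta)-1}\Big)\prod_j|v_{\alpha_j}(t)|^{\mu_j},
\]
where the limit is finite because $\nu(\beta)\le1$. In both cases $|v_\beta|$ is constant, and so is $v_\beta$ by continuity. Thus $Hv=\dot v(0)=0$, which is impossible for a Hurwitz matrix.
\end{proof}

If the library contains all the monomials in $\xi$, the threshold is explicit. Indeed, $M(h)-I$ is invertible by \eqref{eq:contract}. Any $\sigma\in(0,1)$ with
\[
\sigma\,\|M(h)(M(h)-I)^{-1}\|\le1
\]
gives $|e(h,z)|\ge\sigma|\zeta(\phi(h,z))|$, and hence $\tau_\sigma(z)\le h$ for $z\neq0$. The matrix $M$ is computed from $X_1G$ and $X_1L$.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:monomial}--\ref{ass:hurwitz} hold and $K$ be non-cancelling. There is $\bar\sigma>0$ such that, for each $\sigma\in(0,\bar\sigma]$, the existence of a global MIET implies that the origin of the event-triggered loop is globally asymptotically stable.
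\end{corollary}

\begin{proof}
If $\rho>0$, take $\bar\sigma=\sigma_0$, so that no global MIET exists. If $\rho=0$, take $\bar\sigma=\sigma^\star$.
\end{proof}

One of the designs in \cite{source} aims at cancelling the nonlinearities, so cancelling gains deserve attention. The next result covers them when there is a single outer facet. This is the case for the library of all monomials of degree $1$ to $N$.

\begin{theorem}\label{thm:simplex}
Let Assumptions~\ref{ass:monomial}--\ref{ass:hurwitz} hold and $\cW=\{w\}$. Then $\rho=0$ if and only if the loop has a global MIET for every $\sigma\in(0,1)$ and some $\sigma\in(0,1)$ is globally exponentially stabilizing.
\end{theorem}

\begin{proof}
The ``only if'' part follows from Theorems~\ref{thm:exponent}(a) and~\ref{thm:stability}. Conversely, assume the two properties and $\rho>0$. Theorem~\ref{thm:exponent}(b) shows that $d(F)<\rho$. Since $g=F-f$, we must have $d(f)=\rho$. Pick $i$ with $\deg_wf_i=w_i+\rho$, and note that $w_i=\nu(\epsilon_i)>0$. We will show that $f_i$ changes too little between suitable transmissions to be of such a high degree.

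Let $\sigma$ be globally exponentially stabilizing and $h>0$ be a lower bound on $\tau_\sigma$. Starting from any $z_0$, we construct $z_1,z_2,\dots$ and write $R_k:=|\zeta(z_k)|$. By \eqref{eq:cell} and \eqref{eq:product}, $|\phi_i(t,z_k)|\le cR_k^{w_i}$ on $[0,h]$. The mean value theorem then provides $h_k\in(h/2,h)$ with
\[
|\dot\phi_i(h_k,z_k)|\le cR_k^{w_i}.
\]
Set $z_{k+1}:=\phi(h_k,z_k)$. These sampling times are allowed by Definition~\ref{def:global}, so $R_k\le c\exp(-\gamma kh/2)R_0$. From $\dot\phi=f(\phi)+g(z_k)$ we obtain
\[
f_i(z_{k+1})-f_i(z_k)=\dot\phi_i(h_k,z_k)-F_i(z_k).
\]
By \eqref{eq:product} and $d(F)\ge0$, the right-hand side is bounded in absolute value by a sum of terms $cR_k^{\,b}$, with $b$ in a fixed finite subset of $(0,w_i+d(F)]$. Summing over $k$ and using $f_i(z_k)\to0$, we find
\[
|f_i(z_0)|\le c\,|\zeta(z_0)|^{w_i+d(F)}\qquad\text{whenever }|\zeta(z_0)|\ge1 .
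\]
Now take $z_0=\Delta_\lambda y$, with $y\in(0,\infty)^n$ and $f_i^w(y)\ne0$. As $\lambda\to\infty$, the left-hand side has order $\lambda^{w_i+\rho}$ and $|\zeta(z_0)|$ has order $\lambda$. This contradicts $d(F)<\rho$.
\end{proof}

\subsection{Choice of the library}

The number $\rho$ depends on the whole library, including the monomials that appear in neither the plant nor the controller. Such monomials can be added to the triggering rule without collecting new data, by padding $A$ and $K$ with zero columns. We now determine when this can achieve $\rho=0$.

The \emph{dependency graph} has nodes $1,\dots,n$, and an edge $l\to i$ if $x_l$ occurs in $f_i$ or $g_i$. The edge is \emph{nonlinear} if $x_l$ occurs there in a monomial of degree at least two. Self-loops count as cycles. The condition below is the cycle condition of \cite{belabbas}, imposed on the plant and the controller together.

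\begin{proposition}\label{prop:graph}
Let Assumptions~\ref{ass:monomial}--\ref{ass:hurwitz} hold.
\begin{itemize}
\item[(a)] If a cycle contains a nonlinear edge, then $\rho>0$ for every library as in Assumption~\ref{ass:monomial} whose span contains the entries of $f$ and $g$.
\item[(b)] Otherwise, $\rho=0$ is obtained by adding to $\zeta$ at most $n$ monomials, each a power of one state variable.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Item (a).} Suppose that $\rho=0$ for such a library. Since $\nu$ is positive on the unit simplex, the minimax theorem gives a vector $\bar w\in\operatorname{conv}\cW$ with positive entries. Every monomial $x^\alpha$ of $f_i$ or $g_i$ satisfies $w^\top\alpha\le w_i$ for all $w\in\cW$, and thus $\bar w^\top\alpha\le\bar w_i$. So $\bar w_l\le\bar w_i$ along each edge $l\to i$, with strict inequality if the edge is nonlinear. No cycle can then contain a nonlinear edge.

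\emph{Item (b).} No walk repeats a nonlinear edge. Hence the largest number $k_i$ of nonlinear edges on a walk ending at $i$ is finite. Let $v_i:=N^{k_i}$ and $\bar N:=N\max_iv_i$.

If $x_l$ is a linear term of $f_i$ or $g_i$, then $v_l\le v_i$. If $x_l$ occurs in a nonlinear term of $f_i$ or $g_i$, then $v_l\le v_i/N$. Therefore $v^\top\alpha\le v_i$ for every monomial $x^\alpha$ of $f_i$ or $g_i$.

Add those monomials $x_i^{\bar N/v_i}$ that are not yet in the library. As $v^\top\alpha_j\le\bar N$ for all $j$, the new polytope is the simplex with $\cW=\{v/\bar N\}$. For this polytope, $\rho=0$.
\end{proof}

\subsection{Discussion}

Neither of the two restrictions in Corollary~\ref{cor:main}, on the gain and on the library, can be removed.

\subsubsection*{Cancelling gains}

Take $\dot x=-x^3+u$, $\zeta=(x,x^3)$ and $K\zeta(x)=x^3-x$, so that $d(F)=0$ and $\rho=2/3$. For $z>0$, the solution of $\dot\phi=z^3-\phi^3-z$ decreases towards $(z^3-z)^{1/3}$, and $(1-t)z\le\phi(t,z)\le z$. Thus $|e|\le3t|\zeta(z)|$ for $t\le1$, and the case $z<0$ is symmetric. A global MIET exists for every $\sigma$.

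For $z>1$, however, $|e|\le\sqrt2\,z$ and $|\zeta(\phi)|\ge z^3-z$ at all times. If $z$ is large, no event ever occurs and the state does not converge to zero. For cancelling gains we have not determined the exact order of $\underline\tau_\sigma(R)$, and Theorem~\ref{thm:simplex} covers only polytopes with one outer facet.

\subsubsection*{Other polynomial libraries}

Take
\[
\dot x_1=-x_1+2x_2-x_1x_2,\qquad\dot x_2=x_1^2+u,
\]
with $\zeta=(x_1,x_2,x_1^2,x_1x_2,|x|^4)$ and $K\zeta(x)=-x_2$. Assumption~\ref{ass:hurwitz} holds, and the linear controller cancels no term.

Here $|\zeta(x)|$ is comparable to $|x|+|x|^4$, so \eqref{eq:cell} gives $|z|\le c|\phi|$ before an event. The quadratic terms do not contribute to $\phi^\top\dot\phi$. Hence $|\phi^\top\dot\phi|\le c|\phi|^2$ and $|\dot\phi|\le c(|\phi|+|\phi|^2)$, which imply $|\dot e|\le c|\zeta(\phi)|$. A global MIET therefore exists for every $\sigma$, although the graph has a nonlinear self-loop. The origin is not globally asymptotically stable, since $(1,1)$ is another equilibrium. The entry $|x|^4$ dominates the library and does not detect the quadratic terms, so Lemma~\ref{lem:detect} has no counterpart for this library.

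\subsubsection*{Noisy data}

The exponent $\rho$ depends on which entries of $X_1G$ and $X_1L$ are zero. With noisy data, this pattern would have to be known in advance. We do not treat that case.

\section{Examples}\label{sec:examples}

\subsection{The polynomial system of \cite{source}}

Let $\dot x_1=-x_1+x_1^2x_2$, $\dot x_2=u$ and $\zeta=(x_1,x_2,x_1^2,x_1^2x_2,x_1x_2^2,x_2^3)$. The vertices of $\cP$ are $(0,0)$, $(2,0)$, $(2,1)$ and $(0,3)$, so $\cW=\{(\frac12,0),(\frac13,\frac13)\}$. Every gain is non-cancelling, because $f_2=0$ and $g_1=0$.

The gain printed in \cite[Section~5.1]{source} corresponds to $0.0008x_1-4.1514x_2-0.0013x_1^2x_2$. It gives $\rho=1$, which is attained by the last term with $w=(\frac12,0)$. Keeping only $-4.1514x_2$ gives $\rho=\frac23$. Node $1$ has a nonlinear self-loop. Hence, for any monomial library and any gain satisfying Assumption~\ref{ass:hurwitz}, there is no global MIET when $\sigma$ is small.

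\subsection{Effect of unused monomials}

Consider $\dot x_1=-x_1$, $\dot x_2=u$ with the control law $x_1^2-x_2$. The closed loop is of the type studied in \cite{brunton}. We compare three nested libraries:
\[
\begin{array}{lcc}
\zeta&\cW&\rho\\ \hline
(x_1,x_2,x_1^2)&\{(1/2,\,1)\}&0\\
(x_1,x_2,x_1^2,x_2^2)&\{(1/2,\,1/2)\}&1/2\\
(x_1,x_2,x_1^2,x_2^2,x_1^4)&\{(1/4,\,1/2)\}&0
\end{array}
\]
With the first or the third library and small $\sigma$, the loop has a global MIET and is globally asymptotically stable, by Theorems~\ref{thm:exponent} and~\ref{thm:stability}. By Proposition~\ref{prop:state}, the error-state threshold has no global MIET for small $\sigma$ with any of the three.

With the second library and small $\sigma$, $\underline\tau_\sigma(R)$ has order $\sigma R^{-1/2}$. Global stability is lost as well, for every $\sigma$. Indeed, from $z=(r,r^2)$ with $r>0$ the held input is zero, so $|e|\le r+r^2$ and $|\zeta(\phi)|\ge r^4$ at all times. If $r+r^2<\sigma r^4$, no event occurs and the state converges to $(0,r^2)$. Thus the unused monomial $x_2^2$ destroys both global properties, and the unused monomial $x_1^4$ restores them.

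\section{Concluding remarks}

For monomial libraries, non-cancelling gains that stabilize the linearization, and small thresholds, the Newton polytope of the library determines the exact rate at which the error-library inter-event times vanish. They stay bounded away from zero precisely when the sample-and-hold dynamics is linear in the monomials of that polytope, and the loop is then globally asymptotically stable. The choice of the library is therefore part of the design of the triggering policy. The characterization remains open for general polynomial libraries, which can give a global minimum inter-event time in the presence of nonlinear cycles.

\end{document}
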